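# How Much Generalization Does Outcome-based Exploration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an outcome-based bandit, $K$ arms (reasoning traces) lead to $m\ll K$ observable outcomes (final answers), and the mean reward depends on the outcome alone. Song, Kempe and Munos (2025) obtained regret $O(\sqrt{mT\log T})$ under *strong generalization*, in which one pull reveals exactly which arms share its outcome. We replace this assumption by a necessary and sufficient condition. For every class of partitions and every memoryless source of side information, the minimax regret is $\sqrt{mT}+D_T$ up to universal constants, where $D_T$ is the value of a search problem without rewards. We then compute the rate in two models. Under *weak generalization*, the learner only receives error-prone guesses about which arms share an outcome. We determine the minimax regret for all error rates and attain it with one algorithm that does not know them. Guesses that beat a fair coin by $(m/T)^{1/4}\sqrt{\log K}$ already give regret $O(\sqrt{mT})$. Under the *soft generalization* of Song et al., we determine the minimax regret for all class sizes and exclusion fractions, which also corrects the bound stated for that model.

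## 1 Introduction

A language model can write an enormous number of reasoning traces for one question, yet these traces tend to end in few distinct answers. Outcome-based exploration (Song et al., 2025) exploits this by attaching exploration bonuses to answers. Its theoretical support comes from a bandit with $K$ arms and $m$ outcomes. If pulling one arm says nothing about the others, regret $\Omega(\min\{T,K\})$ is unavoidable. If it reveals the arm's entire outcome class, the main theorem of Song et al. gives regret $O(\sqrt{mT\log T})$.

However, the second assumption removes the difficulty of finding the answers: $m$ pulls find them all. What remains is an ordinary bandit, and the factor $\sqrt{\log T}$ can be dropped by running MOSS (Audibert and Bubeck, 2009). A trained model is far less reliable than this. It overlooks traces that lead to a known answer, and it confuses traces that lead to different answers. After a confusion of the second kind, excluding arms can discard the only correct trace.

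We therefore ask exactly which forms of generalization permit the rate $\sqrt{mT}$, and what the regret is for all the others.

**Our contributions**

1. We characterize the minimax regret, up to universal constants, for every generalization model (Section 2). Reward noise and outcome discovery contribute additively, with no logarithmic loss.
2. We introduce weak generalization, which allows both kinds of error, and find its minimax regret as a function of $K$, $m$, $T$ and the two error rates (Section 3.1). The upper and lower bounds quoted above follow from its two extreme cases.
3. We find the minimax regret under soft generalization for every profile of class sizes and exclusion fractions (Section 3.2). As a consequence, no algorithm achieves the bound previously stated for that model (Section 4).

## 2 Generalization as Search

### 2.1 Preliminaries

An unknown map $\phi$ sends each arm $a\in\mathcal A$ to an outcome in $[m]=\{1,\dots,m\}$. Pulling $a$ returns the outcome $\phi(a)$, a reward in $[0,1]$ with mean $\mu(\phi(a))$, and a *hint* drawn from a distribution $Q(\cdot\mid a)$. The hint represents whatever the learner infers about other arms.

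We call $\theta=(\phi,Q)$ an *environment*. A *generalization model* $\mathcal M$ is any known set of environments. For example, strong generalization uses the hint $\phi^{-1}(\phi(a))$, and a hypothesis class for $\phi$ is a model with empty hints. The means $\mu$ are always arbitrary and unknown.

We write $\mathfrak R_T(\mathcal M)$ for the minimax regret and $\asymp$ for equality up to universal constant factors. Throughout, $2\le m\le\min\{K,T\}$. Appendix A contains the formal statements and all proofs.

### 2.2 Discovery Complexity Determines the Regret

A *search* is a policy that ignores rewards. We give it one outcome $v$, its *anchor*, and ask it to find each outcome quickly while rarely leaving the anchor. Over $T$ rounds, let $N_v$ count the rounds whose outcome differs from $v$, and let $L_o$ count the rounds before $o$ first appears. The *discovery complexity* is

$$
D_T(\mathcal M)=\max_{v\in[m]}\ \inf_{\text{searches }\sigma}\ \sup_{\theta\in\mathcal M:\ v\in\phi(\mathcal A)}\Big(\mathbb E^\sigma_\theta[N_v]+\max_{o\in\phi(\mathcal A)}\mathbb E^\sigma_\theta[L_o]\Big). \tag{1}
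$$

**Theorem 1 (Informal version of Theorems 4 and 5).** *For every generalization model,*
$$\mathfrak R_T(\mathcal M)\asymp\sqrt{mT}+D_T(\mathcal M).$$
*In particular, regret $O(\sqrt{mT})$ is achievable if and only if $D_T=O(\sqrt{mT})$.*

Repeating a search until failure is negligible, and then running a bandit algorithm, proves this only up to a factor $\log T$. We avoid that factor by anchoring the search at a nearly optimal outcome, so that long runs are cheap.

Put $B\approx D_T+\sqrt{mT}$. In $B$ rounds we find an anchor within $O(\sqrt{m/B})$ of the best known outcome. A run of length $\sqrt{BT}$ then costs $O(B)$ relative to that outcome. Two independent runs both miss the optimal outcome with probability at most $B/T$.

## 3 Outcome-based Exploration with Imperfect Generalization

### 3.1 Weak Generalization Is Enough

Suppose each pull flags a set of arms. An arm with the same outcome is flagged with probability at least $\alpha$, and any other arm with probability at most $\beta\le\alpha$. Errors may be arbitrarily correlated across arms. With $\mathrm{kl}$ the Bernoulli relative entropy, define

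$$
I=\mathrm{kl}(\beta,\alpha),\qquad J=\mathrm{kl}(\alpha,\beta),\qquad F=\frac mI\log\Big(e+\frac{KI}m\Big)+\frac{m\log m}J. \tag{2}
$$

A term whose divergence is infinite equals zero, and $F=\infty$ if $\alpha=\beta$.

**Theorem 2 (Informal version of Theorem 6).** *For all $0\le\beta\le\alpha\le1$,*
$$\mathfrak R_T\asymp\sqrt{mT}+\min\{T,K,F\},$$
*and one algorithm attains this rate without knowing $\alpha$ or $\beta$.*

| Hints | $(\alpha,\beta)$ | Order of $F$ |
|---|---|---|
| Exact (strong generalization) | $(1,0)$ | $0$ |
| Symmetric errors | $(\frac12+\gamma,\frac12-\gamma)$, $0<\gamma\le\frac14$ | $\gamma^{-2}m\log(m+\gamma^2K)$ |
| Misses only | $(\alpha,0)$, $0<\alpha\le\frac12$ | $\alpha^{-1}m\log(e+\alpha K/m)$ |
| False flags only | $(1,\beta)$, $0<\beta<1$ | $m\log m/\log(1/\beta)$ |
| Uninformative | $\alpha=\beta$ | $\infty$ |

By the second row, $\gamma^2=\Omega(\sqrt{m/T}\,\log K)$ suffices for regret $O(\sqrt{mT})$. This is also necessary when $K\ge T$ and $T/m\to\infty$. For a language model, $\log K$ is proportional to the trace length.

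The algorithm is count-based: it tries the arm that the known outcomes have flagged least often. It never excludes an arm because of a hint, so it can recover from false flags.

### 3.2 Soft Generalization

Errors can also be persistent. In the soft model of Song et al., seeing outcome $o$ reveals a fixed fraction $\rho_o$ of its $s_o$ arms and nothing else. Order the outcomes so that $s_1\le\dots\le s_m$, and define

$$
U=\sum_o(1-\rho_o)s_o,\qquad h_j=\frac U{s_j},\qquad G=\max_{j\in[m]}h_j\log\Big(1+\min\Big\{j,\frac T{h_j}\Big\}\Big), \tag{3}
$$

with $G=0$ if $U=0$.

**Theorem 3 (Informal version of Theorem 7).** *For every known profile $(s_o,\rho_o)_{o\in[m]}$,*
$$\mathfrak R_T\asymp\sqrt{mT}+\min\{U,G\}.$$

## 4 Additional Analysis

For the soft model, Song et al. (2025, Appendix A.5) state the bound $O\big((1-\bar\rho)/p_{o_\star}+\sqrt{mT\log T}\big)$, where $p_o=s_o/K$ and $\bar\rho=\sum_{o\ne o_\star}\rho_op_o$. Theorem 3 shows that no algorithm satisfies this with a universal constant.

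For a large integer $q$, take
$$m=q,\qquad K=q^5,\qquad T=q^6,\qquad s_1=\dots=s_{q-1}=q,\qquad\rho_o\equiv0.$$
The stated bound is $O(q^4)$ whichever outcome is optimal. Choosing $j=q-1$ in (3) gives minimax regret $\Omega(q^4\log q)$.

Their argument stops charging for probes once the optimal outcome has been hit. The learner cannot recognize that moment, however, because an unseen outcome might be better. This issue does not affect their theorem under strong generalization.

## 5 Related Work

### 5.1 Bandits with Many Equivalent Arms

The closest work is Song et al. (2025), from which we take the outcome-based bandit and the strong and soft assumptions. Bandits with many optimal arms are studied by Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026). Outcomes are unobserved there, and with $A\le K/2$ optimal arms the minimax rate is $\sqrt{KT/A}$ up to logarithms. With observed outcomes, Theorem 1 makes the cost of discovery additive. Under mediator feedback (Eldowa et al., 2024), outcomes are observed but each action's outcome distribution is known in advance.

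### 5.2 Structured Bandits and Side Information

The decision-estimation coefficient (Foster et al., 2021) characterizes regret far more generally, up to a gap involving the complexity of estimating the model. Hanneke and Wang (2025) characterize which noisy bandit classes are learnable. Theorem 1 is narrower in scope and tight up to constants.

Our weak hints resemble the noisy similarities of Mazumdar and Saha (2017). They recover a full clustering from a given matrix of independent similarities, with query bounds that match up to a logarithm. Here each hint costs a pull, and one arm per class suffices.

### 5.3 Techniques

Several tools are borrowed.

- **Upper bounds.** We use bonuses of order $1/n$ (Simchi-Levi et al., 2022), recommendation of a uniformly random past pull (Bubeck et al., 2009), and restarts (Luby et al., 1993). Our test on cumulative rewards is in the spirit of regret balancing (Pacchiano et al., 2020).
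- **Lower bounds.** We hide a better outcome behind a good one, as in de Heide et al. (2021). We also use the Bernoulli form of Fano's inequality (Gerchinovitz et al., 2020) and the truncation argument for soft covering (Cuff, 2013).

## 6 Conclusion and Discussion

Outcome-based exploration attains the regret of an $m$-armed bandit exactly when the search problem (1) has value $O(\sqrt{mT})$. Hints only slightly better than chance can meet this condition.

The results have limitations. The policy behind Theorem 1 knows the model and need not be computationally efficient. Like the algorithms of Song et al., the one behind Theorem 2 knows the number of nonempty classes. Finally, we treat generalization as information available to the learner and do not derive it from gradient training.

## A Theoretical Results

### A.1 Problem Setup

**Models.** An environment consists of $\phi:\mathcal A\to[m]$ and distributions $Q(\cdot\mid a)$ on a finite hint space. A model $\mathcal M$ is a set of environments, at least one of which has $\phi$ onto. Write $\mathcal A_o=\phi^{-1}(o)$.

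**Interaction.** An instance is an environment in $\mathcal M$ together with a reward law on $[0,1]$ for each arm $a$. That law has mean $\mu(\phi(a))$ for some $\mu\in[0,1]^m$. In round $t$ the learner pulls $A_t$ and observes $O_t=\phi(A_t)$, a reward and a hint. Given $A_t$, the reward and the hint are independent of each other and of the past. An outcome is *discovered* once it has been observed. The first arm that produced it is its *representative*.

**Regret.** Fix $o_\star$ maximizing $\mu$ on $\phi(\mathcal A)$, and put $\Delta_o=\mu(o_\star)-\mu(o)$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{O_t}$. The minimax regret $\mathfrak R_T(\mathcal M)$ is the infimum over randomized policies of the supremum of $R_T$ over instances.

**Searches.** A search is a randomized policy that uses only past arms, outcomes and hints. With $\tau_o=\inf\{t:O_t=o\}$, the quantities in (1) are
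$$L_o=\min\{\tau_o-1,T\},\qquad N_v=|\{t\le T:O_t\ne v\}|.$$
By Markov's inequality, for integers $1\le n\le T$,
$$\Pr(\tau_o>n)\le\mathbb E[L_o]/n. \tag{4}$$

**A bandit subroutine.** A copy of $\mathsf{Index}(n)$ keeps counts $n_o$ and empirical means $\hat\mu_o$ from its own pulls. When called, it pulls the representative of a discovered outcome maximizing $\hat\mu_o+\lambda/n_o$, where $\lambda=\sqrt{n/(8m)}$. The index is $+\infty$ when $n_o=0$. Lemma 3 bounds its regret.

### A.2 Lower Bound

**Theorem 4 (Lower bound for every model).** *There is a universal $c_0>0$ such that*
$$\mathfrak R_T(\mathcal M)\ge\max\{c_0\sqrt{mT},\ D_T(\mathcal M)/4\}.$$

*Proof.* Fix an environment with $\phi$ onto. Simulating its outcomes and hints turns any policy for $\mathcal M$ into an $m$-armed bandit policy with the same regret. Lemma 2 gives the first bound.

For the second, let $\pi$ have worst-case regret $R$, and fix $v$. Define a search by feeding $\pi$ the artificial rewards $\frac12\mathbf 1\{O_t=v\}$. Consider any environment with $v\in\phi(\mathcal A)$.

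If the artificial rewards are the true ones, the regret is $\frac12\mathbb E N_v$. Hence $\mathbb EL_v\le\mathbb EN_v\le2R$.

Now take $o\in\phi(\mathcal A)\setminus\{v\}$ and raise its reward to $1$. The policy acts exactly as the search does until $o$ appears, and every earlier round has gap at least $\frac12$. Hence $\mathbb EL_o\le2R$. Together these give $D_T\le4R$. ∎

### A.3 Arbitrary Generalization: Algorithm and Upper Bound

Set $B=\lceil D_T+\sqrt{mT}\rceil$ and $n=\lceil\sqrt{BT}\rceil$. Since $B>D_T$, each anchor $v$ has a search $\sigma_v$ satisfying
$$\mathbb EN_v\le B\quad\text{and}\quad\mathbb EL_o\le B\qquad\text{whenever }v,o\in\phi(\mathcal A). \tag{5}$$
If $T<4B$, every policy satisfies Theorem 5 below. We therefore assume $4B\le T$, so that $2B\le n\le T$.

> **Algorithm 1: Anchored Search** (halted after round $T$)
>
> Pull any arm. Create a copy $\mathsf{Main}$ of $\mathsf{Index}(T)$, to be kept throughout. Then run phases as follows.
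>
> 1. Call a new copy of $\mathsf{Index}(B)$ for $B$ rounds. Let $v$ be the outcome of a uniformly random one of these rounds.
> 2. Run $\sigma_v$ for $n$ steps, twice in succession, each time from an empty history with fresh randomness. Follow every search pull by one call to $\mathsf{Main}$. Let $Y$ be the reward collected by $\mathsf{Main}$ minus the reward collected by the searches in this phase. If $Y>30B$ after some pair of pulls, abort and start a new phase.
> 3. If the phase was not aborted, call $\mathsf{Main}$ in all remaining rounds.

**Theorem 5 (Upper bound for every model).** *On every instance, Algorithm 1 satisfies*
$$R_T\le145\,\lceil D_T+\sqrt{mT}\rceil.$$

*Proof.* Each run sees only its own outcomes and hints. Once $v$ is chosen, we may therefore generate two independent $T$-step trajectories of $\sigma_v$ in advance and let the algorithm execute prefixes of them. Both satisfy (5).

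Call a phase *blind* if $o_\star$ is undiscovered when it starts. All estimates for a phase are conditional on the history at its start.

*Step 1: the expected number of phases is at most 4.* An aborted phase has made more than $30B$ search pulls, so it has executed the first $2B$ steps of its first run. By (4), these steps miss $o_\star$ with probability at most $\frac12$. Thus a blind phase is followed by another blind phase with probability at most $\frac12$, and there are at most $2$ blind phases in expectation.

In a phase that is not blind, Lemma 3 gives
$$\mathbb E\Delta_v\le\frac{m+\sqrt{2mB}}B\le3\sqrt{m/B}.$$
Since $n\le2\sqrt{BT}$, the expected sum of gaps over the $2n$ search steps is at most
$$2(n\,\mathbb E\Delta_v+B)\le12\sqrt{mT}+2B\le14B.$$
At every moment during line 2,
$$Y=\sum_{\text{search pulls}}\Delta_{O_t}-\sum_{\mathsf{Main}\text{ pulls}}\Delta_{O_t}+\xi, \tag{6}$$
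where the sums run over the current phase and $\xi$ is a sum of centered rewards with predictable signs.

The martingale $\xi$ has at most $T$ increments, each of conditional variance at most $\frac14$. Doob's inequality gives $\mathbb E\max|\xi|\le\sqrt T\le B$. Hence $\mathbb E\max Y_+\le15B$, and the phase aborts with probability at most $\frac12$. So there are also at most $2$ non-blind phases in expectation.

*Step 2: the regret of $\mathsf{Main}$ is at most $9B$.* By Lemma 3, calls made after $o_\star$ is discovered cost at most $m+\sqrt{2mT}\le3B$.

Earlier calls occur only in blind phases. In line 2 of such a phase, their number is at most the sum of $L_{o_\star}$ over the two runs, which has mean at most $2B$. Line 3 is reached with $o_\star$ undiscovered only if both runs miss it. By (4) and independence, this has probability at most $(B/n)^2\le B/T$, and it costs at most $T$. Each blind phase thus adds at most $3B$, for a total of $3B+2\cdot3B$.

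*Step 3: the regret of the searches.* When line 2 ends, for whatever reason, $Y\le30B+1$. Sum (6) over phases and take expectations. The martingale terms vanish, so the search pulls cost at most $4(30B+1)+9B$.

The initial pull and line 1 cost at most $1+4B$. Altogether, $R_T\le142B+5\le145B$. ∎

### A.4 Weak Generalization

**Assumption 1 (Weak generalization).** The map $\phi$ is onto, hints are sets $Z\subseteq\mathcal A$, and for all arms $a,b$,
$$Q(b\in Z\mid a)\ge\alpha\ \text{ if }\phi(b)=\phi(a),\qquad Q(b\in Z\mid a)\le\beta\ \text{ otherwise}.$$
Let $\mathcal M_{\alpha,\beta}$ be the set of all such environments.

> **Algorithm 2: Least-Flagged Exploration** (halted after round $T$)
>
> Pull any arm. Then run stages $r=1,2,4,\dots$. A stage starts with all scores $c(b)=0$ and all outcomes unprocessed. It repeats the following until it has made $2mr$ probes.
>
> 1. If some discovered outcome $o$ is unprocessed, *process* it: pull its representative $r$ times, let $c_o(b)$ count the resulting hints that contain $b$, and set $c(b)\leftarrow\max\{c(b),c_o(b)\}$ for every $b$.
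> 2. Otherwise, *probe*: pull a never-pulled arm of smallest score.
>
> As soon as all $m$ outcomes are discovered, switch to $\mathsf{Index}(T)$.

**Theorem 6 (Minimax regret under weak generalization).** *Let $0\le\beta\le\alpha\le1$, and let $F$ be as in (2). Under Assumption 1, Algorithm 2 satisfies*
$$R_T\le\sqrt{2mT}+10m+\min\{T,\,5K,\,720F\}.$$
*Conversely, for a universal $c>0$,*
$$\mathfrak R_T(\mathcal M_{\alpha,\beta})\ge c\big(\sqrt{mT}+\min\{T,K,F\}\big).$$

The converse rests on the cost of finding one hidden arm.

**Lemma 1 (First hit of a hidden outcome).** *Let $n$ be an integer with $m\le n\le K/100$. Suppose a search has $\Pr(\tau_m\le n)\ge\frac12$ in every environment of $\mathcal M_{\alpha,\beta}$. Then $F\le10^4n$.*

*Proof.* Put $k=m-1$ and $r=\lceil128n/k\rceil\le258n/m$. Reserve one arm for each outcome in $[k]$. Give the other $K'=K-k\ge K/2$ arms, called *free*, independent uniform outcomes in $[k]$.

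Given $\phi$, draw independent Bernoulli coins $X_{a,o,i}$, with mean $\alpha$ if $\phi(a)=o$ and mean $\beta$ otherwise. The $i$-th pull with outcome $o$ returns the hint $\{a:X_{a,o,i}=1\}$. Call this experiment $P_0$, extending the search arbitrarily to any histories on which it is undefined.

For a free arm $b$, define $P_b$ in the same way but with $\phi(b)=m$. This is a mixture of environments in $\mathcal M_{\alpha,\beta}$. Let $H_b$ be the event that $b$ is pulled within $n$ rounds. Averaging over free arms,
$$P_b(H_b)\ge\tfrac12,\qquad\operatorname{avg}_bP_0(H_b)\le\frac n{K'}\le\frac{2n}K\le\frac1{50}. \tag{7}$$

*Step 1: the term in $I$.* Assume $I<\infty$. For $o\in[k]$, let $H_{b,o}\subseteq H_b$ be the event that, in addition, outcome $o$ appears at most $r$ times before $b$ is first pulled. On $H_b$, this fails for at most $n/r\le k/128$ outcomes. By (7),
$$\bar p:=\operatorname{avg}_{b,o}P_b(H_{b,o})\ge\tfrac14,\qquad\bar q:=\operatorname{avg}_{b,o}P_0(H_{b,o}\mid\phi(b)=o)\le\frac{2n}K.$$

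The event $H_{b,o}$ is determined by the following variables:

- the random seed of the search;
- the outcomes and coins of the arms other than $b$;
- the coins $X_{b,o',i}$ with $o'\in[k]\setminus\{o\}$;
- the coins $X_{b,o,1},\dots,X_{b,o,r}$.

Under both $P_b$ and $P_0(\cdot\mid\phi(b)=o)$ these four groups are independent. Only the last changes its law, and its relative entropy is $rI$. Data processing and joint convexity give $\mathrm{kl}(\bar p,\bar q)\le rI$.

Put $y=nI/m$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
$$1\le\log\frac K{32n}\le4rI\le1032y.$$
In particular $I>0$, and
$$e+\frac{KI}m=e+\frac{yK}n\le(1+32y)e^{1032y}\le e^{1064y}.$$
So the first term of $F$ is at most $1064n$.

*Step 2: the term in $J$.* Assume $J<\infty$, and put $\eta=2rJ/\log m$. Obtain $P_b'$ from $P_0$ by redrawing the coins $X_{b,\phi(b),i}$ with $i>r$, now with mean $\beta$.

The event $H_b$ is determined by the seed, the data of the other arms, and the coins of $b$. Among these, $P_b$ and $P_b'$ differ only in the table $(X_{b,o,i})_{o\le k,\,i\le r}$, which is independent of the rest. Under $P_b$ all its entries have mean $\beta$. Under $P_b'$ one uniformly random row has mean $\alpha$. Lemma 4 therefore gives
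$$P_b(H_b)\le P_b'(H_b)+\sqrt\eta+\eta.$$

Call an outcome *heavy* if it appears more than $r$ times in the first $n$ rounds. The coupled runs under $P_0$ and $P_b'$ agree unless $\phi(b)$ is heavy in the $P_0$ run. Hence
$$P_b'(H_b)\le P_0(H_b)+P_0(\phi(b)\text{ is heavy}).$$

Let $f_o$ be the fraction of free arms with outcome $o$. Then $\mathbb E_0\sum_of_o^2\le1/k+1/K'\le2/k$. At most $k/128$ outcomes are heavy, so the Cauchy–Schwarz and Jensen inequalities give
$$\operatorname{avg}_bP_0(\phi(b)\text{ is heavy})=\mathbb E_0\sum_{o\text{ heavy}}f_o\le\sqrt{\frac k{128}\cdot\frac2k}=\frac18.$$

With (7), we get $\sqrt\eta+\eta\ge\frac12-\frac1{50}-\frac18>\frac5{16}$, and so $\eta>\frac1{16}$. The second term of $F$ is therefore at most $32mr\le8256n$. Adding the two terms proves the lemma. ∎

*Proof of Theorem 6.* **Lower bound.** Let $n=\lceil2D_T\rceil+m$. Some search has $\mathbb EL_m\le n/2$ in every environment. If $n\le\min\{T,K/100\}$, then (4) and Lemma 1 give $F\le10^4n$. In all cases, therefore,
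$$2D_T+2m\ge n\ge10^{-4}\min\{T,K,F\}.$$
Since $m\le\sqrt{mT}$, Theorem 4 gives the claim.

**Upper bound.** By Lemma 3, the rounds after discovery cost at most $m+\sqrt{2mT}$. Let $\tau$ be the time to discover all outcomes when the stages run without a horizon. It suffices to show $\tau\le5K$ and $\mathbb E\tau\le9m+720F$.

Stage $r$ lasts at most $3mr$ rounds, and there are at most $K$ probes overall. Every stage before the last makes its full $2mr$ probes, so these stages take at most $\frac32K$ rounds together. The last stage has $mr\le K$, because either $r=1$ or its predecessor made $mr$ probes. Hence $\tau\le1+\frac92K\le5K$.

For the second bound, assume $\alpha>\beta$, put $z=(\alpha+\beta)/2$, and fix an arm $w_o\in\mathcal A_o$ for each $o$. Condition on the history at the start of stage $r$. We need two objects:

- the event $\mathcal E$ that $c_o(w_{o'})\ge zr$ for some processed $o$ and some $o'\ne o$;
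- the number $W$ of arms $b$ such that $\phi(b)$ is processed in this stage and $c_{\phi(b)}(b)<zr$.

Apply the Chernoff bound conditionally on the history when each processing step starts. By Lemma 5,
$$\Pr(\mathcal E)\le m^2e^{-r\,\mathrm{kl}(z,\beta)}\le m^2e^{-rJ/8},\qquad\mathbb EW\le Ke^{-r\,\mathrm{kl}(z,\alpha)}\le Ke^{-rI/8}.$$

Suppose $\mathcal E$ does not occur. At every probe some outcome $o'$ is undiscovered, so $w_{o'}$ has never been pulled and has score below $zr$. The probed arm then also has score below $zr$. If its outcome was already discovered, that outcome has been processed, and the arm is counted by $W$.

Among $2mr$ probes, at least $mr$ find no new outcome. So the stage ends without completing discovery with probability at most
$$\Pr(\mathcal E)+\Pr(W\ge mr)\le m^2e^{-rJ/8}+\frac K{mr}e^{-rI/8}.$$
Suppose $r\ge40F/m$. The first term is then at most $m^{-3}\le\frac18$. The second is zero if $I=\infty$, and otherwise at most $\frac{KI}{40m}(e+KI/m)^{-5}\le\frac1{40}$. The sum is below $\frac14$.

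Let $r_1\le1+80F/m$ be the least stage parameter with $r_1\ge40F/m$. Then
$$\mathbb E\tau\le1+3m(r_1-1)+3m\sum_{i\ge0}2^ir_14^{-i}\le9mr_1\le9m+720F.\qquad∎$$

**Remark.** The upper bound uses Assumption 1 only through Chernoff bounds. It therefore also holds for history-dependent hints, provided the two inequalities hold conditionally on the past.

### A.5 Soft Generalization

**Assumption 2 (Soft generalization).** Sizes $1\le s_1\le\dots\le s_m$ summing to $K$ and fractions $\rho_o\in[0,1]$, with each $\rho_os_o$ an integer, are given. An environment is any partition with $|\mathcal A_o|=s_o$, together with sets $E_o\subseteq\mathcal A_o$ of size $\rho_os_o$. Pulling $a$ returns the hint $E_{\phi(a)}$.

Call the $U$ arms outside $\bigcup_oE_o$ *residual*. The *pool* consists of the arms that have neither been pulled nor appeared in a hint. Only a pool arm can reveal a new outcome. Conversely, a pool arm that reveals no new outcome is residual.

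**Theorem 7 (Minimax regret under soft generalization).** *Under Assumption 2, with $U$ and $G$ as in (3),*
$$\tfrac1{26}\min\{U,G\}-m\le D_T\le2m+8\min\{U,G\}.$$
*Hence $\mathfrak R_T\asymp\sqrt{mT}+\min\{U,G\}$.*

*Proof.* The last claim follows from the first and Theorems 4 and 5.

**Upper bound.** Pull pool arms until all outcomes are discovered, then stay on the anchor. Discovery takes at most $m+U$ pulls, so $D_T\le2m+2U$.

It remains to show $D_T\le2m+8G$ when $U>0$. Taking $j=1$ in (3) gives $G\ge\min\{h_1,T\}\log2$. If $h_1>T$, then $D_T\le2T\le3G$. We may thus assume $h_o\le h_1\le G/\log2$ for all $o$.

Give the arms independent rate-one exponential clocks. The earliest clock $X_o$ in $\mathcal A_o$ is exponential with rate $s_o$. Set deadlines $x_o=s_o^{-1}\log(1+T/h_o)$.

The search with anchor $v$ scans the arms in clock order and pulls those still in the pool. It stops scanning once $v$ is discovered and every undiscovered outcome's deadline has passed. From then on it pulls the representative of $v$. The scan ends at clock time
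$$\bar X=\max\Big\{X_v,\ \max_o\min\{X_o,x_o\}\Big\}.$$

Let $C(x)$ count the residual arms with clock at most $x$. By clock time $x$ the scan has made at most $m+C(x)$ pulls. The process $C(x)-Ux$ is a supermartingale in the filtration of the clocks, so $\mathbb EC(X)\le U\,\mathbb EX$ for every stopping time $X$. In particular,
$$\mathbb EL_o\le m+U\,\mathbb EX_o+T\Pr(X_o>x_o)\le m+2h_o.$$

If $j>T/h_j$, then $Ux_j\le G$. Otherwise $h_j\log(1+j)\le G$, and so $\Pr(UX_j>zG)\le(1+j)^{-z}$. Therefore
$$U\,\mathbb E\max_j\min\{X_j,x_j\}\le2G+G\int_2^\infty\sum_{j\ge1}(1+j)^{-z}\,dz\le3G.$$
This gives $\mathbb EN_v\le m+U\,\mathbb E\bar X\le m+h_v+3G$. Hence $D_T\le2m+3h_1+3G\le2m+8G$.

**Lower bound.** Put $d=D_T+m$. Choose a search with anchor $1$ such that $\mathbb EN_1\le d$ and $\mathbb EL_o\le d$ for all $o$, in every environment. We must show $\min\{U,G\}\le26d$.

Since $G\le T$, we may assume $d\le U/8$ and $d\le T/4$. Fix $j$, and write $h=h_j$ and $w=\min\{j,T/h\}$. It suffices to show $h\log(1+w)\le26d$. If $h<4$, the left side is at most $4m\le4d$. So assume $h\ge4$, which gives $s_1\le s_j\le U/4$.

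Draw the environment by permuting the arms of a fixed environment uniformly at random. Given any history, the posterior is invariant under permutations of the pool.

Call a round *early* if fewer than $U/4$ previous rounds had an outcome other than $1$. Before an early round, at most $U/4+s_1\le U/2$ residual arms have been pulled, so the pool has at least $U/2$ arms. For each $o\le j$, a pool arm pulled in an early round thus has outcome $o$ with conditional probability at most
$$\frac{s_o}{U/2}\le\frac2h\le\frac12. \tag{8}$$
Taking $o=1$ shows that the expected number of early pool pulls is at most $2\,\mathbb EN_1\le2d$.

The first $n=\lceil2d\rceil\le3d$ rounds are all early. By (4) and (8), $\frac12\le\Pr(\tau_1\le n)\le2n/h$. Hence
$$h\le12d. \tag{9}$$

Let $M_t$ count the outcomes in $[j]$ that are undiscovered after round $t$. Define the nonincreasing potential
$$\Phi_t=\log(1+M_t/g),\qquad g=1+jd/T.$$
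By (4), $\mathbb EM_T\le jd/T\le g$, so Jensen's inequality gives $\mathbb E\Phi_T\le\log2$.

When $M\ge1$ of these outcomes remain, (8) shows that an early pool pull lowers $\Phi$ in conditional expectation by at most
$$\frac{2M}h\log\frac{g+M}{g+M-1}\le\frac2h.$$
Rounds that are not early exist only if $N_1\ge U/4$, which has probability at most $4d/U\le\frac12$. Together they lower $\Phi$ by at most $\Phi_0$. With $y=d/h$, we obtain
$$\Phi_0-\log2\le4y+\tfrac12\Phi_0,\qquad\text{that is,}\qquad\Phi_0\le8y+\log4.$$

Finally, $j/g=(1/j+yh/T)^{-1}\ge w/(1+y)$, so
$$\log(1+w)\le\log(1+y)+\Phi_0\le9y+\log4.$$
Multiplying by $h$ and using (9) gives $h\log(1+w)\le9d+12d\log4\le26d$. ∎

### A.6 Technical Lemmas

**Lemma 2 (Auer et al., 2002, proof of Theorem 5.1).** *There is a universal $c_0>0$ such that, for $T\ge m\ge2$, every policy has regret at least $c_0\sqrt{mT}$ on some $m$-armed Bernoulli bandit.*

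**Lemma 3 (A growing set of outcomes).** *Suppose $\mathsf{Index}(n)$ is called at most $n$ times, in rounds chosen from the past history. The calls made after $o_\star$ is discovered have expected total gap at most $m+\sqrt{2mn}$.*

*Proof.* Let $S_{o,i}$ be the centered sum of the first $i$ rewards that this copy receives from $o$. By Hoeffding's lemma, $\exp(\pm8xS_{o,n_o}-8x^2n_o)$ is a supermartingale over rounds. For either sign and all $x,y>0$, Ville's inequality gives
$$\Pr(\exists i:\ \pm S_{o,i}\ge y+xi)\le e^{-8xy},$$
where $i$ ranges over the counts attained.

Put $\epsilon=\sqrt{m/(8n)}$ and
$$W=\max_{i\ge1}\Big(\frac{-S_{o_\star,i}-\lambda}i\Big)_+,\qquad V_o=\max_{i\ge0}(S_{o,i}-\epsilon i),$$
with an empty maximum equal to zero. Integrating the tail bound gives $\mathbb EW\le1/(8\lambda)$ and $\mathbb EV_o\le1/(8\epsilon)$.

Once $o_\star$ is discovered, its index is at least $\mu(o_\star)-W$. Suppose $o$ is selected after that time, and let $i_o$ be its count just before its last selection. Comparing indices gives
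$$i_o\Delta_o\le S_{o,i_o}+\lambda+i_oW\le V_o+\lambda+i_o(\epsilon+W),$$
which also holds when $i_o=0$. Outcome $o$ contributes at most $1+i_o\Delta_o$, and $\sum_oi_o\le n$. The expected total is therefore at most
$$m+\frac m{8\epsilon}+m\lambda+n\epsilon+\frac n{8\lambda}=m+\sqrt{2mn}.\qquad∎$$

The last two lemmas use $f(x)=x\log x-x+1$, which satisfies $f\ge0$, $f(1)=f'(1)=0$ and $f''(x)=1/x$.

**Lemma 4 (One planted coordinate).** *Let $P,P'$ be laws on a finite set with $\kappa=\mathrm{KL}(P'\|P)<\infty$, and let $k=m-1$. Draw $k$ independent coordinates from $P$, except that one uniformly random coordinate is drawn from $P'$. The resulting law is within total variation $\sqrt\eta+\eta$ of $P^{\otimes k}$, where $\eta=2\kappa/\log m$.*

*Proof.* Take expectations under $P$, and let $\Lambda=dP'/dP$, so that $\mathbb Ef(\Lambda)=\kappa$. The distance equals $\frac12\mathbb E\big|\frac1k\sum_{o\le k}(\Lambda_o-1)\big|$ for independent copies $\Lambda_o$.

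Put $M=e\sqrt m$, and split $\Lambda-1$ into
$$Y=(\Lambda-1)\mathbf 1\{\Lambda\le M\},\qquad Y'=(\Lambda-1)\mathbf 1\{\Lambda>M\}\ge0.$$
Since $\mathbb EY+\mathbb EY'=0$, centering the two parts separately bounds the distance by $\frac12\sqrt{\mathbb EY^2/k}+\mathbb EY'$.

For $x>M$ we have $f(x)\ge\frac x2\log m$, so $\mathbb EY'\le\eta$. For $x\le M$ we have $f(x)\ge(x-1)^2/(2M)$, so $\mathbb EY^2\le2M\kappa$. Using $k\ge m/2$ and $\sqrt m\ge\frac e2\log m$,
$$\tfrac12\sqrt{\mathbb EY^2/k}\le\sqrt{e\kappa/\sqrt m}\le\sqrt\eta.\qquad∎$$

**Lemma 5 (Midpoint divergence).** *For $p,q\in[0,1]$, $\ \mathrm{kl}\big(\frac{p+q}2,q\big)\ge\frac18\mathrm{kl}(p,q)$.*

*Proof.* If $q\in\{0,1\}$, the two sides are both zero or both infinite. Otherwise, write each divergence as the mean of $f$ at the likelihood ratio. It then suffices to show that $\psi(x):=f(\frac{1+x}2)\ge f(x)/8$ for $x\ge0$.

We have $\psi(1)=\psi'(1)=0$ and $\psi''(x)=\frac1{2(1+x)}$. On $[1,\infty)$ this is at least $f''(x)/4$, so $\psi\ge f/4$. On $[0,1]$ it is at least $\frac14$, so $\psi(x)\ge(1-x)^2/8\ge f(x)/8$. ∎
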